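\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,framed,hyperref}
\numberwithin{equation}{section}

\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Prox}{Prox}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cG}{\mathcal G}
\newcommand{\cK}{\mathcal K}
\newcommand{\cM}{\mathcal M}
\newcommand{\cP}{\mathcal P}
\newcommand{\cS}{\mathcal S}
\newcommand{\cT}{\mathcal T}
\newcommand{\cU}{\mathcal U}
\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cZ}{\mathcal Z}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]

\title{A Short Proof of the Linear Convergence\\ of the Semi-Proximal Generalized ADMM}
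\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wang, Li \& Xiao [arXiv:2206.03649] showed that the generalized alternating direction method of multipliers with semi-proximal terms (sPGADMM) converges Q-linearly under a calmness condition, for every relaxation factor in $(0,2)$. We give a short, self-contained proof under the same hypotheses. It rests on one symmetric $2\times2$ matrix, which defines the metric, maps each step to the primal and dual residuals, and measures the progress of the step in terms of those residuals. A single lemma then yields both global convergence and the linear rate. Our contraction factor is at least as good as the one that the original argument supports. The factor printed in the original statement contains a slip: we show by an example that it can fail, and that doubling one of its constants corrects it.
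\end{abstract}

\noindent\textbf{Keywords:} generalized ADMM; semi-proximal terms; KKT residual; calmness; Q-linear convergence

\section{Introduction}

Let $\cX$, $\cY$ and $\cZ$ be real inner product spaces of finite dimension. Given closed proper convex functions $f:\cY\to(-\infty,+\infty]$ and $g:\cZ\to(-\infty,+\infty]$, linear maps $\cA:\cX\to\cY$ and $\cB:\cX\to\cZ$, and a vector $c\in\cX$, we study the problem
\begin{equation}\label{problem}
\min\ f(y)+g(z)\qquad\text{s.t.}\qquad \cA^*y+\cB^*z=c .
\end{equation}
The motivating case is multi-block composite programming, where $f$ and $g$ are each the sum of a nonsmooth function and a convex quadratic. No such structure is used below.

The alternating direction method of multipliers (ADMM) for \eqref{problem} goes back to Glowinski \& Marroco \cite{GlM} and Gabay \& Mercier \cite{GaM}. Eckstein \& Bertsekas \cite{EB} generalized it by inserting a relaxation factor. Proximal terms were added to ADMM by Eckstein \cite{E}, and Fazel et al.\ \cite{FPST} allowed them to be semidefinite. The following method has both features; see Fang et al.\ \cite{FHLY} and Adona et al.\ \cite{AGM}. Here $\cS$ and $\cT$ are self-adjoint positive semidefinite operators on $\cY$ and $\cZ$.

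\begin{framed}
\noindent\textbf{Algorithm sPGADMM.} Fix $\sigma>0$, $\rho\in(0,2)$ and $(y^0,z^0,x^0)\in\operatorname{dom}f\times\operatorname{dom}g\times\cX$. For $k=0,1,\dots$, set
\begin{subequations}\label{alg}
\begin{align}
y^{k+1}&=\argmin_{y}\ f(y)-\langle\cA x^k,y\rangle+\tfrac\sigma2\|\cA^*y+\cB^*z^k-c\|^2+\tfrac12\|y-y^k\|_\cS^2,\label{ystep}\\
z^{k+1}&=\argmin_{z}\ g(z)-\langle\cB x^k,z\rangle+\tfrac\sigma2\|\rho s^k+\cB^*(z-z^k)\|^2+\tfrac12\|z-z^k\|_\cT^2,\label{zstep}\\
x^{k+1}&=x^k-\sigma\big(\rho s^k+\cB^*(z^{k+1}-z^k)\big),\label{xstep}
\end{align}
\end{subequations}
where $s^k:=\cA^*y^{k+1}+\cB^*z^k-c$.
\end{framed}

Linear rates are known for several neighbouring methods. Han et al.\ \cite{HSZ} treated the semi-proximal ADMM under calmness. Peng et al.\ \cite{PLZY} treated linearized versions of \eqref{alg} for piecewise linear subdifferentials. Wang \& Xiao \cite{WX} treated a different generalized ADMM, in which all variables are relaxed, with positive definite proximal terms. Recently, Ding et al.\ \cite{DLY} gave a short analysis of the classical ADMM under metric subregularity. For \eqref{alg} with arbitrary $\rho\in(0,2)$ and semidefinite $\cS$ and $\cT$, the result is due to Wang, Li \& Xiao \cite[Theorem 4.1]{WLX}, and theirs is the only proof we know. It uses five lemmas and three metrics, and it is tuned by five auxiliary functions of $\rho$ with case distinctions at $1$ and at the golden ratio.

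The proof given here needs one lemma and treats all $\rho$ alike. We write \eqref{xstep} as $\cK(\cB^*\Delta z,\Delta x)=(v,-r)$, where $\cK$ is a symmetric $2\times2$ matrix and $r$ and $v$ are the primal and dual residuals. The main observation is the identity \eqref{identity}: if distances are measured with $\cK$, then each step gains $\|(r,v)\|_\cK^2$ in addition to the proximal terms. The gain therefore bounds the Karush--Kuhn--Tucker (KKT) residual term by term. In \cite{WLX}, the gain and the KKT residual are each converted into a norm of the step, and the two norms are then compared. Those conversions, which cause the case distinctions, are no longer needed.

Several ingredients are borrowed, although we prove all that we use of them. The plan of combining a descent inequality, a residual bound and calmness follows \cite{HSZ}. The seminorm $\|\cdot\|_\cG$ and the intermediate multiplier $x^k-\sigma s^k$ occur in \cite{FHLY,AGM}, and \eqref{second} occurs in \cite{AGM,WLX}. The Lyapunov function is that of \cite{WLX}, with one weight left free, and our descent inequality is a form of their Lemma 3.2 in different variables. A direct comparison of the KKT residual with the gain was made in \cite{WX} for the method studied there.

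The explicit factor printed in \cite[Theorem 4.1]{WLX} needs a correction, because the statement with that factor is false (Example \ref{ex}). The argument in \cite{WLX} requires a constant $k_3$ to be replaced by $4k_3$. We prove the theorem with $2k_3$, and we show that the printed factor remains valid as an R-linear rate (Corollary \ref{cor:constants}).

Section \ref{sec2} fixes the notation. Section \ref{sec3} proves the lemma and global convergence. Section \ref{sec4} derives the linear rate and then compares our constants with those of \cite{WLX}. Section \ref{sec5} concludes.

\section{Preliminaries}\label{sec2}

For a self-adjoint positive semidefinite operator $\cP$ we write $\|w\|_\cP^2:=\langle w,\cP w\rangle$ and $\dist_\cP(w,W):=\inf_{w'\in W}\|w-w'\|_\cP$. The subscript is dropped when $\cP$ is the identity. Note that $\|\cP w\|^2\le\|\cP\|\,\|w\|_\cP^2$.

\subsection{Optimality conditions}

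Fix self-adjoint positive semidefinite operators $\Sigma_f$ and $\Sigma_g$, possibly zero, such that
\begin{equation}\label{mono}
\langle\xi-\xi',y-y'\rangle\ge\|y-y'\|_{\Sigma_f}^2,\qquad
\langle\zeta-\zeta',z-z'\rangle\ge\|z-z'\|_{\Sigma_g}^2
\end{equation}
whenever $\xi\in\partial f(y)$, $\xi'\in\partial f(y')$, $\zeta\in\partial g(z)$ and $\zeta'\in\partial g(z')$. Let $\bar\Omega$ be the set of all $u=(y,z,x)$ in $\cU:=\cY\times\cZ\times\cX$ that solve the KKT system
\begin{equation}\label{kkt}
\cA x\in\partial f(y),\qquad \cB x\in\partial g(z),\qquad \cA^*y+\cB^*z=c .
\end{equation}
For such a point, $(y,z)$ solves \eqref{problem} and $x$ solves its dual. The standing hypotheses are those of \cite{WLX}.

\begin{assumption}\label{as1}
$\bar\Omega\neq\varnothing$, \ $\Sigma_f+\cS+\sigma\cA\cA^*\succ0$, \ and \ $\Sigma_g+\cT+\sigma\cB\cB^*\succ0$.
\end{assumption}

The last two conditions make both subproblems strongly convex, so the iterates $u^k:=(y^k,z^k,x^k)$ are well defined. The KKT residual is
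\[
R(u):=\big(y-\Prox_f(y+\cA x),\ \ z-\Prox_g(z+\cB x),\ \ \cA^*y+\cB^*z-c\big).
\]
Proximal mappings are nonexpansive, and $\xi\in\partial f(y)$ is equivalent to $y=\Prox_f(y+\xi)$. Hence $R$ is continuous, $R^{-1}(0)=\bar\Omega$, and for all $\xi\in\partial f(y)$ and $\zeta\in\partial g(z)$,
\begin{equation}\label{Rbound}
\|R(u)\|^2\le\|\xi-\cA x\|^2+\|\zeta-\cB x\|^2+\|\cA^*y+\cB^*z-c\|^2 .
\end{equation}

\subsection{Calmness}\label{sec:calm}

As in \cite[Assumption 4.1]{WLX}, we use calmness in the form of an error bound.

\begin{definition}
The mapping $R^{-1}$ is \emph{calm} at the origin for $\bar u\in\bar\Omega$ with modulus $\kappa>0$ if $\dist(u,\bar\Omega)\le\kappa\|R(u)\|$ for all $u$ in some neighbourhood of $\bar u$.
\end{definition}

A mapping is \emph{piecewise polyhedral} if its graph is a finite union of polyhedra. Robinson's theorem \cite{R}, applied to $R^{-1}$, says that if $R$ is piecewise polyhedral and $\bar\Omega\ne\varnothing$, then there are $\kappa,\epsilon>0$ with $\dist(u,\bar\Omega)\le\kappa\|R(u)\|$ whenever $\|R(u)\|\le\epsilon$. We use this only in Corollary \ref{cor:poly}.

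\section{Global convergence of sPGADMM}\label{sec3}

Put
\[
\gamma:=\frac{2-\rho}{\rho},\qquad \nu:=\min\{1,\gamma\},\qquad
\cK:=\frac1\rho\begin{pmatrix}\sigma&1-\rho\\ 1-\rho&\sigma^{-1}\end{pmatrix},
\]
where $\cK$ acts on $\cX\times\cX$. Since $\gamma+1=2/\rho$ and $\gamma-1=2(1-\rho)/\rho$,
\begin{equation}\label{Kform}
\|(p,q)\|_\cK^2=\frac{\gamma\|\sigma p+q\|^2+\|\sigma p-q\|^2}{2\sigma}\ \ge\ \nu\big(\sigma\|p\|^2+\sigma^{-1}\|q\|^2\big).
\end{equation}
Fix any weight $\omega\in[0,\nu)$, and define self-adjoint operators $\cG$ and $\cM$ on $\cU$ by
\begin{align*}
\|u\|_\cG^2&:=\|y\|_\cS^2+\|z\|_\cT^2+\|(\cB^*z,x)\|_\cK^2,\\
\|u\|_\cM^2&:=\|u\|_\cG^2+\|y\|_{\Sigma_f}^2+\|z\|_{\Sigma_g}^2+\omega\sigma\|\cA^*y+\cB^*z\|^2 .
\end{align*}

For the step from $u^k$ to $u^{k+1}$ we suppress the index and write $\Delta u=(\Delta y,\Delta z,\Delta x):=u^{k+1}-u^k$ and
\[
d:=\cB^*\Delta z,\qquad r:=s^k+d=\cA^*y^{k+1}+\cB^*z^{k+1}-c,\qquad v:=-\sigma s^k-\Delta x .
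\]
The optimality conditions of \eqref{ystep} and \eqref{zstep} then read
\begin{equation}\label{opt}
\cA(x^{k+1}+v)-\cS\Delta y\in\partial f(y^{k+1}),\qquad
\cB x^{k+1}-\cT\Delta z\in\partial g(z^{k+1}).
\end{equation}
The update \eqref{xstep} says that $-\sigma s^k=(\sigma d+\Delta x)/\rho$. Inserting this in the definitions of $v$ and $r$ gives
\begin{equation}\label{Kstep}
\cK(d,\Delta x)=(v,-r).
\end{equation}

\begin{lemma}\label{lem}
For $\bar u\in\bar\Omega$ and $k\ge1$, let
\begin{align*}
V_k(\bar u)&:=\|u^k-\bar u\|_\cM^2+\gamma\|z^k-z^{k-1}\|_\cT^2,\\
D_k&:=\|\Delta y\|_\cS^2+\|\Delta z\|_\cT^2+\nu\sigma^{-1}\|v\|^2+(\nu-\omega)\sigma\|r\|^2,\\
C&:=\max\Big\{2\|\cS\|,\ \|\cT\|,\ \frac{2\sigma\|\cA\|^2}{\nu},\ \frac1{(\nu-\omega)\sigma}\Big\}.
\end{align*}
Then
\begin{equation}\label{key}
C^{-1}\|R(u^{k+1})\|^2\ \le\ D_k\ \le\ V_k(\bar u)-V_{k+1}(\bar u).
\end{equation}
\end{lemma}

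\begin{proof}
The first inequality follows from \eqref{Rbound} and \eqref{opt}:
\begin{align*}
\|R(u^{k+1})\|^2&\le\|\cA v-\cS\Delta y\|^2+\|\cT\Delta z\|^2+\|r\|^2\\
&\le2\|\cS\|\|\Delta y\|_\cS^2+\|\cT\|\|\Delta z\|_\cT^2+2\|\cA\|^2\|v\|^2+\|r\|^2\le CD_k .
\end{align*}

For the second, let $e=(y_e,z_e,x_e):=u^{k+1}-\bar u$. Apply \eqref{mono} to \eqref{opt} and \eqref{kkt}, and then use $\cA^*y_e=r-\cB^*z_e$ and \eqref{Kstep}:
\begin{align*}
\|y_e\|_{\Sigma_f}^2+\|z_e\|_{\Sigma_g}^2
&\le\langle x_e+v,\cA^*y_e\rangle+\langle x_e,\cB^*z_e\rangle-\langle\cS\Delta y,y_e\rangle-\langle\cT\Delta z,z_e\rangle\\
&=\langle v,r\rangle-\langle(v,-r),(\cB^*z_e,x_e)\rangle-\langle\cS\Delta y,y_e\rangle-\langle\cT\Delta z,z_e\rangle\\
&=\langle v,r\rangle-\langle\cG\Delta u,e\rangle .
\end{align*}
Since $\|u^k-\bar u\|_\cM^2\ge\|e-\Delta u\|_\cG^2=\|e\|_\cG^2-2\langle\cG\Delta u,e\rangle+\|\Delta u\|_\cG^2$, this gives
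\begin{equation}\label{first}
\|u^k-\bar u\|_\cM^2-\|u^{k+1}-\bar u\|_\cM^2\ge\|\Delta u\|_\cG^2-2\langle v,r\rangle-\omega\sigma\|r\|^2 .
\end{equation}
Next, the second inclusion of \eqref{opt} at $z^{k+1}$ and at $z^k$, with the monotonicity of $\partial g$, gives $\langle d,\Delta x\rangle\ge\|\Delta z\|_\cT^2-\langle\cT(z^k-z^{k-1}),\Delta z\rangle$. By Young's inequality,
\begin{equation}\label{second}
\|z^k-z^{k-1}\|_\cT^2-\|\Delta z\|_\cT^2\ge-2\langle d,\Delta x\rangle .
\end{equation}
Finally, we have the identity
\begin{equation}\label{identity}
\|(d,\Delta x)\|_\cK^2-2\langle v,r\rangle-2\gamma\langle d,\Delta x\rangle=\|(r,v)\|_\cK^2 .
\end{equation}
Indeed, \eqref{Kstep} gives $v-\sigma r=\gamma(\sigma d+\Delta x)$ and $v+\sigma r=\sigma d-\Delta x$. Put $P:=\|\sigma d+\Delta x\|^2$ and $N:=\|\sigma d-\Delta x\|^2$. By \eqref{Kform} and polarization, \eqref{identity} multiplied by $2\sigma$ reads
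\[
(\gamma P+N)+(\gamma^2P-N)-\gamma(P-N)=\gamma N+\gamma^2P,
\]
which is true. Adding $\gamma$ times \eqref{second} to \eqref{first}, and using \eqref{identity} and then \eqref{Kform}, we obtain
\[
V_k(\bar u)-V_{k+1}(\bar u)\ge\|\Delta y\|_\cS^2+\|\Delta z\|_\cT^2+\|(r,v)\|_\cK^2-\omega\sigma\|r\|^2\ge D_k .\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:global}
Under Assumption \ref{as1}, the sequence $\{u^k\}$ converges to a point of $\bar\Omega$.
\end{theorem}

\begin{proof}
The iterates do not depend on $\omega$, so we may take $\omega>0$. Then $\cM\succ0$: if $\|u\|_\cM=0$, then $x=\cB^*z=0$ by \eqref{Kform}, hence $\cA^*y=0$, and Assumption \ref{as1} gives $y=0$ and $z=0$. By \eqref{key}, $\{u^k\}$ is therefore bounded and $D_k\to0$, so that $R(u^k)\to0$ and $\|z^k-z^{k-1}\|_\cT\to0$. Let $\bar u$ be a cluster point. It lies in $\bar\Omega$ because $R$ is continuous. The sequence $V_k(\bar u)$ is nonincreasing and tends to $0$ along a subsequence. Hence $V_k(\bar u)\to0$ and $u^k\to\bar u$.
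\end{proof}

\section{Linear convergence of sPGADMM}\label{sec4}

From now on $\bar u$ denotes the limit of $\{u^k\}$.

\begin{assumption}\label{as2}
$R^{-1}$ is calm at the origin for $\bar u$ with modulus $\kappa>0$.
\end{assumption}

\begin{theorem}\label{thm:main}
Let Assumptions \ref{as1} and \ref{as2} hold, and let $\omega\in[0,\nu)$. Put $\bar\cM:=\rho(2-\rho)^{-1}\cM$ and
\begin{equation}\label{theta}
\theta:=\frac{L}{1+L}<1,\qquad\text{where}\quad L:=\gamma+\kappa^2\lambda_{\max}(\cM)\,C .
\end{equation}
Then $u^k\to\bar u\in\bar\Omega$, and there is $\bar k\ge1$ such that for all $k\ge\bar k$,
\begin{equation}\label{rate}
\dist_{\bar\cM}^2(u^{k+1},\bar\Omega)+\|z^{k+1}-z^k\|_\cT^2\le\theta\Big[\dist_{\bar\cM}^2(u^k,\bar\Omega)+\|z^k-z^{k-1}\|_\cT^2\Big].
\end{equation}
Moreover, \eqref{rate} holds for all $k\ge1$ with some $\eta\in[\theta,1)$ in place of $\theta$.
\end{theorem}

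\begin{proof}
Let $\Phi_k:=\inf_{u\in\bar\Omega}V_k(u)$, which is $\gamma$ times the bracket in \eqref{rate}. Taking infima in \eqref{key} gives $D_k\le\Phi_k-\Phi_{k+1}$. By Theorem \ref{thm:global} and Assumption \ref{as2}, $\dist(u^k,\bar\Omega)\le\kappa\|R(u^k)\|$ for all large $k$. For large $k$, therefore,
\[
\Phi_{k+1}\le\kappa^2\lambda_{\max}(\cM)\|R(u^{k+1})\|^2+\gamma\|\Delta z\|_\cT^2\le LD_k\le L(\Phi_k-\Phi_{k+1}),
\]
which is \eqref{rate}. Since $R$ vanishes only on $\bar\Omega$, the error bound extends to the finitely many remaining iterates once $\kappa$ is increased to a suitable $\hat\kappa$. Using $\hat\kappa$ in \eqref{theta} gives $\eta$.
\end{proof}

\begin{corollary}\label{cor:poly}
Let Assumption \ref{as1} hold and let $R$ be piecewise polyhedral. Then there is $\hat\kappa>0$ such that $\dist(u^k,\bar\Omega)\le\hat\kappa\|R(u^k)\|$ for all $k\ge0$, and \eqref{rate} holds for all $k\ge1$ with $\hat\kappa$ in place of $\kappa$ in \eqref{theta}.
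\end{corollary}

\begin{proof}
Robinson's theorem (Subsection \ref{sec:calm}) and the continuity of $R$ give Assumption \ref{as2}. Take $\hat\kappa$ from the preceding proof.
\end{proof}

The convergence analysis is now complete. The rest of this section only compares \eqref{theta} with the factor in \cite[Theorem 4.1]{WLX}. That paper sets $l_\rho:=1/\rho$ for $\rho\le(1+\sqrt5)/2$ and $l_\rho:=(2-\rho)/(\rho-1)$ otherwise, so that $0<l_\rho\le1/\rho$. Its other constants are
\begin{gather*}
m_\rho:=\rho^{-1}\big(2\min\{\rho,\rho^{-1}\}-\min\{1,\rho^2\}\big)l_\rho,\qquad o_\rho:=(2-\rho)(2-\rho l_\rho),\\
k_1:=3\|\cS\|,\qquad k_2:=\max\big\{\|\cT\|,\ \rho^{-2}\big(3\sigma\|\cA\|^2+2(1-\rho)^2\sigma^{-1}\big)\big\},\\
k_3:=\rho^{-2}\big(\tfrac32(1-\rho)^2\sigma\|\cA\|^2+\sigma^{-1}\big),\qquad k_4:=\max\{k_1,k_2,k_3\},
\end{gather*}
and a number $n_\rho$, of which we need only that $n_\rho>0$ and $n_1=2$. Write $\mu:=\min\{1,m_\rho,n_\rho/2\}$. The operator $\cM$ of \cite{WLX} is ours with $\omega=o_\rho/4$. The assertion printed there is \eqref{rate} with the factor
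\[
\vartheta:=\Big[1+\frac{\rho k_5}{\rho+(2-\rho)k_5}\Big]^{-1},\qquad k_5:=\frac{\mu}{k_4\,\kappa^2\lambda_{\max}(\cM)} .
\]
In other words, $\vartheta$ is \eqref{theta} with $k_4/\mu$ in place of $C$. However, the estimate in the proof of \cite[Lemma 4.1]{WLX} gives $\|\Delta x\|^2$ the coefficient $2\sigma^{-1}k_3$, while the statement of that lemma allows only $(2\sigma)^{-1}k_4$. That argument thus needs $4k_3$ in place of $k_3$. Theorem \ref{thm:main} gives more.

\begin{corollary}\label{cor:constants}
Let Assumptions \ref{as1} and \ref{as2} hold. Then $\omega:=o_\rho/4$ lies in $(0,\nu)$, and for this weight:
\begin{enumerate}
\item[\rm(i)] Theorem \ref{thm:main} holds with $\vartheta$ in place of $\theta$, provided $k_4$ is read as $\max\{k_1,k_2,2k_3\}$;
\item[\rm(ii)] with $\vartheta$ exactly as printed, $\dist_{\bar\cM}^2(u^k,\bar\Omega)+\|z^k-z^{k-1}\|_\cT^2=O(\vartheta^k)$.
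\end{enumerate}
\end{corollary}

\begin{proof}
We first check that
\begin{equation}\label{compare}
0<\rho^2m_\rho\le\min\{\nu,\ 2(\nu-\omega)\}.
\end{equation}
If $\rho\le1$, then $\rho^2m_\rho=\rho(2-\rho)\le1=\nu$ and $2(\nu-\omega)=1+\rho/2$. If $\rho>1$, then $\rho^2m_\rho=(2-\rho)l_\rho\le\gamma=\nu$ and $2(\nu-\omega)-\rho^2m_\rho=(2-\rho)^2(1/\rho-l_\rho/2)>0$. In particular $0<\omega<\nu$.

From \eqref{compare} and $\mu\le\min\{1,m_\rho\}$ we get
\[
\mu C\le\max\Big\{2\|\cS\|,\ \|\cT\|,\ \frac{2\sigma\|\cA\|^2}{\rho^2},\ \frac{2}{\sigma\rho^2}\Big\}\le\max\{k_1,k_2,2k_3\}.
\]
This proves (i), because \eqref{theta} increases with $C$.

For (ii), mark by a superscript $0$ the quantities belonging to the weight $0$. Since $\mu/(\nu\sigma)\le1/(\sigma\rho^2)\le k_3$, the same estimate gives $\mu C^0\le k_4$. Also $\cM^0\preceq\cM$, so $\theta^0\le\vartheta$ and $\Phi_k^0=O(\vartheta^k)$. It remains to note that $\Phi_{k+1}=\Phi_{k+1}^0+\omega\sigma\|r\|^2\le\Phi_{k+1}^0+D_k^0\le\Phi_k^0$.
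\end{proof}

Some change of $k_4$ in (i) is unavoidable.

\begin{example}\label{ex}
Let $\cX=\cY=\cZ=\mathbb R$, $f(y)=y^2/2$, $g=0$, $\cA=0$, $c=0$ and $\cB=b:=\tan(\pi/32)<1/9$. Take $\sigma=\rho=\Sigma_f=\cT=1$ and $\Sigma_g=\cS=0$. Then $R(u)=(y/2,-bx,bz)$ and $\bar\Omega=\{0\}$, and both assumptions hold, with $\kappa=1/b$. Moreover $\omega=1/4$, $\cM=\operatorname{diag}(1,1+\frac54b^2,1)$ and $\gamma=\mu=k_4=1$. With $\delta:=\frac94b^2$, inequality \eqref{rate} with the printed factor $\vartheta$ is equivalent to
\begin{equation}\label{claim}
b^2\Phi_{k+1}\le(1+\delta)(\Phi_k-\Phi_{k+1}).
\end{equation}

Start from $u^0=(0,1,1)$. The iterates satisfy $y^k=0$, $z^k=z^{k+1}-bx^{k+1}$ and $x^k=x^{k+1}+bz^{k+1}$. Hence, for $k\ge1$,
\[
z^k+\mathrm ix^k=(1+\mathrm ib)^{-k}(1+\mathrm i),\qquad
\Phi_k=(1+\tfrac54b^2)(z^k)^2+(1+b^2)(x^k)^2 .
\]
Whenever $32$ divides $k+1$, the number $(1+\mathrm ib)^{k+1}$ is real. Then $z^{k+1}=x^{k+1}=:t\ne0$, $z^k=(1-b)t$ and $x^k=(1+b)t$, so that
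\[
\Phi_{k+1}=(2+\delta)t^2,\qquad \Phi_k-\Phi_{k+1}=b^2(2+\delta-b/2)t^2 .
\]
For these $k$, \eqref{claim} says $(1+\delta)b/2\le\delta(2+\delta)$. This forces $b/2<2\delta$, that is, $b>1/9$. So \eqref{claim} fails for infinitely many $k$.
\end{example}

\section{Conclusions}\label{sec5}

Both the global and the Q-linear convergence of sPGADMM follow from the two-sided estimate \eqref{key}. Its proof uses only the monotonicity of $\partial f$ and $\partial g$, the nonexpansiveness of proximal mappings, and the identity \eqref{identity}. The relaxation factor enters only through the matrix $\cK$, whose determinant is $\gamma$ and which is positive definite exactly when $\rho\in(0,2)$. This recovers the theorem of Wang, Li \& Xiao \cite{WLX} under their hypotheses and in their metric, with a necessary correction to one constant. The factor \eqref{theta} can also be much better than theirs: as $\rho\downarrow0$ with $\omega=o_\rho/4$, our constant $C$ stays bounded, whereas its counterpart $k_4/\mu$ is at least $\sigma^{-1}\rho^{-2}$.

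\end{document}
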